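\documentclass[10pt,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\unsafe}{\mathsf{unsafe}}
\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\lock}{\mathsf{lock}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\hop}{\mathsf{hop}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{Bounded Reachability under Invariants: A Local Dichotomy for Products of Nondeterministic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gao, Kong, Chen and Clarke conjectured that reachability for nondeterministic flows with invariants cannot in general be expressed without a quantifier over trajectories. We determine for which flows this happens, working near a generic point and allowing several copies of the flow. Let $\dot x\in F(x)$ be a semialgebraic differential inclusion with compact convex values. Unless $F(x)$ is a polytope whose affine hull and facets satisfy the Frobenius condition, 17 copies of $F$, a clock, a constant and a suitable compact semialgebraic invariant form a jump-free automaton whose time-bounded reachable set defines the natural numbers. For this fixed automaton, exact reachability is undecidable, and $\delta$-complete analysis with $\delta$ in binary is $\pspace$-hard. In the remaining case the quantifier can be eliminated locally, for any number of copies, in every o-minimal structure containing the restricted analytic functions. The conjecture follows for every expansion of the real field that does not itself define the natural numbers.
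\end{abstract}

\section{Introduction}

Bounded model checking of hybrid systems rests on writing a continuous step as a first-order formula over the reals. For a deterministic flow, the starting point fixes the trajectory, and the invariant is checked by quantifying over time. A flow with inputs or disturbances has many trajectories, and one must say that some trajectory respects the invariant: $\exists\xi\,\forall t.\,\inv(\xi(t))$. Gao, Kong, Chen and Clarke~\cite{GKCC} conjectured that this second-order quantifier cannot be removed in general. They avoided it by assuming that invariants are \emph{strictly imposed}, meaning that trajectories from a common starting point agree at each time on whether the invariant holds. Under this assumption they obtained a $\Sigma_2^P$ bound for the $\delta$-complete analysis of polynomial automata. For linear hybrid automata, however, the quantifier is known to be harmless. So one would like to know which flows cause the difficulty, and how serious it is.

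We answer this question locally, for flows used as components of a larger system. Consider any differential inclusion $\dot x\in F(x)$ whose values are compact and convex and whose graph is semialgebraic, with real algebraic coefficients. Call a generic point \emph{integrable} if, near that point, $F(x)$ is a polytope, and the polytope and each of its facets span involutive distributions in space-time. There are two cases.
\begin{itemize}
\item \textsf{Non-integrable} (Theorem~\ref{thm:wild}). In every neighbourhood of the point, 17 copies of $F$, a clock and a constant can be given a compact semialgebraic invariant for which the reachable set defines $\N$. For this one automaton, reachability of semialgebraic sets is undecidable, and $\delta$-complete analysis with $\delta$ in binary is $\pspace$-hard.
\item \textsf{Integrable} (Theorem~\ref{thm:tame}). In a small neighbourhood and for small times, the quantifier can be eliminated for any number of copies. This holds for all invariants definable in an o-minimal structure that contains the restricted analytic functions.
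\end{itemize}
The first case is the main result. The dynamics in it are given in advance and are not designed for the reduction. There are no jumps, and the time horizon and the region available to each copy can be arbitrarily small. The result applies to a point in the plane with a Euclidean speed limit, to a point mass with bounded acceleration, and to every coupled polynomial ODE with an arbitrarily small additive box disturbance. It proves the conjecture in every language over the real field that does not already define $\N$. It also shows that the $\Sigma_2^P$ bound fails without strictly imposed invariants, unless $\Sigma_2^P=\pspace$.

The proof turns any failure of integrability into a \emph{ratchet}. This is a surface on which some coordinate cannot increase, although a short excursion from the surface can change that coordinate in either direction. Two opposed ratchets store a number, and the invariant decides when the number may be overwritten. The storage tolerates errors, so Taylor polynomials of fixed degree can replace the transcendental functions that describe the surface.

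Section~\ref{sec:flows} defines flows and integrability. Sections~\ref{sec:wild} and~\ref{sec:tame} treat the two cases, and Section~\ref{sec:examples} applies the criterion to standard models. Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:conclusion} concludes.

\paragraph{Related Work.}
For linear hybrid automata, continuous successors can be computed exactly under convex~\cite{ACH} and non-convex~\cite{BFM,MF} polyhedral invariants. Classical undecidability results use specially chosen dynamics, with unboundedly many jumps or changes of vector field~\cite{AMP,BDG}. Kawamura's $\pspace$-hardness theorem for ODEs~\cite{Kaw} uses a specially constructed Lipschitz vector field. The closest lower bound is due to Reif and Sharir~\cite{RS}, who proved $\pspace$-hardness for a rigid body with bounded speed among moving obstacles that are part of the input. Our lower bounds concern a fixed automaton, include undecidability, and hold for every flow with a non-integrable generic point.

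For one point with a Euclidean speed limit and a static invariant, reachability is governed by the inner distance of the invariant. Kurdyka and Orro~\cite{KO} approximated this distance by subanalytic ones. A counterexample to its subanalyticity has appeared recently~\cite{Hardt}. A failure of subanalyticity leaves room for a larger o-minimal language, whereas defining $\N$ excludes all of them.

Several ideas in the proofs come from earlier work. The existence of trajectories with controllable linearization is due to Sontag~\cite{Son} and Coron~\cite{Cor}; we prove the version that we need. Two registers that take turns holding a value appear in Branicky's simulations~\cite{Bra}. Simulating a machine by an undirected walk goes back to Reif~\cite{Rei} and to Lewis and Papadimitriou~\cite{LP}. In the integrable case we shorten paths through finitely many pieces, as in~\cite{KO}. The pieces satisfy a weaker condition than the monotone cells of Basu, Gabrielov and Vorobjov~\cite{BGV}.

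\section{Nondeterministic Flows and Invariants}\label{sec:flows}

\subsection{Languages}

\emph{Semialgebraic} sets and maps are always defined with real algebraic coefficients. A \emph{Nash} map is analytic and semialgebraic, so its derivatives at a rational point are algebraic numbers. We write $|\cdot|$ for the maximum norm, and $\dist$ for the associated distance.

An expansion of the real field is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. We use the standard facts about such structures from~\cite{vdD}. One example is $\Ran$, obtained by adding all analytic functions restricted to compact boxes. No o-minimal structure defines $\N$.

\begin{remark}
If a language defines $\N$, as it does when it contains the unrestricted sine, then a trajectory can be coded by one real number. The trajectory quantifier then becomes first-order for a trivial reason, in an undecidable theory. We therefore read the conjecture as a statement about languages that do not define $\N$.
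\end{remark}

\subsection{Products and $\delta$-Weakening}

\begin{definition}[Flows]
A \emph{flow} on an open set $\Omega\subseteq\R^n$ is a map $F$ with semialgebraic graph that assigns a nonempty compact convex set $F(x)\subseteq\R^n$ to each $x\in\Omega$. A \emph{trajectory} is an absolutely continuous curve $\xi$ with $\dot\xi(t)\in F(\xi(t))$ for almost all $t$.
\end{definition}

\begin{remark}
This is the usual semantics of a differential inclusion. The formal definition in~\cite{GKCC} compares each point of a trajectory only with the starting point. For a speed limit, that would admit curves that exceed the limit. We study the conjecture under the usual semantics.
\end{remark}

\begin{definition}[Product Automata]
An \emph{$F^k$-automaton} $H$ has one mode, no jumps, and variables $(\tau,r,x_1,\dots,x_k)\in\R^2\times\Omega^k$ with
\[
\dot\tau=1,\qquad \dot r=0,\qquad \dot x_i\in F(x_i)\quad(1\le i\le k).
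\]
It is specified by formulas $\init$ and $\inv$. The set $\reach(H)$ consists of the endpoints of the trajectories of duration at most $1$ that start in $\init$ and stay in $\inv$. We say that $H$ is \emph{confined to $(W,T)$} if $\inv$ implies $0\le\tau\le T$ and $x_i\in W$ for all $i$.
\end{definition}

\begin{definition}[$\delta$-Complete Analysis]
As in~\cite{GAC,GKCC}, write formulas without negation and with atoms $g\ge0$ or $g>0$. The formula $\varphi^\delta$ is obtained by replacing each right-hand side by $-\delta$. The automaton $H^\delta$ uses $\init^\delta$ and $\inv^\delta$, and allows an error of at most $\delta$ in each velocity. Given $\unsafe$ and a rational $\delta>0$ in binary, \emph{$\delta$-complete analysis} must return one of the following statements, and the statement must be true:
\begin{itemize}
\item \textsf{safe}: $\reach(H)$ does not meet $\unsafe$;
\item \textsf{$\delta$-unsafe}: $\reach(H^\delta)$ meets $\unsafe^\delta$.
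\end{itemize}
\end{definition}
Our lower bound also holds if the velocities are left unperturbed, since that change only makes the second answer harder to justify.

\subsection{Integrability}

Let $\mathcal H(x,p)=\max_{v\in F(x)}p\cdot v$ be the support function of $F$.

\begin{definition}[Regular Points]
A point $x_0\in\Omega$ is \emph{regular} if $F$ is bounded near $x_0$ and one of the following holds.
\begin{itemize}
\item[(P)] Near $x_0$, the set $F(x)$ is a polytope of constant dimension with Nash vertices $v_1(x),\dots,v_m(x)$, and the sets of indices that form facets do not depend on $x$.
\item[(N)] $F(x_0)$ is not a polytope, and $\mathcal H$ is Nash near $(x_0,p)$ for a dense set of $p$.
\end{itemize}
\end{definition}

Facets are taken relative to the affine hull. The regular points contain a dense open semialgebraic subset of $\Omega$, and this is the meaning of ``generic'' above. Indeed, the extreme points of $F(x)$ form a semialgebraic family. So the set of $x$ for which there are finitely many is semialgebraic, and their number is bounded on it. The claim then follows from two facts: a semialgebraic map is Nash outside a nowhere dense semialgebraic set, and such a set has nowhere dense fibres over a dense open set.

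\begin{definition}[Integrable Points]
In case (P), let $\Phi$ be the whole polytope or one of its facets. Define a distribution on space-time by
\[
D_\Phi=\operatorname{span}\{\partial_t+v_i: v_i\text{ is a vertex of }\Phi\}.
\]
A regular point is \emph{integrable} if it has type (P) and all these distributions are involutive (closed under Lie brackets) near it.
\end{definition}

\section{Bounded Reachability for Non-Integrable Flows}\label{sec:wild}

\subsection{Constructing a Ratchet}

We first bring the different failures of integrability into one form.

\begin{definition}[Twisted Families]
A \emph{twisted family at $x_0$} consists of Nash maps $f(x,b)=f_b(x)$ and $p(x,b)$, defined for $x$ near $x_0$ and $b$ in an open box $B$, and a vector field $Y$, such that:
\begin{itemize}
\item $f_b(x)\in F(x)$, and $p(x,b)\cdot(v-f_b(x))\le0$ for all $v\in F(x)$;
\item $Y$ is $f_{b_1}-f_{b_2}$ or $[f_{b_1},f_{b_2}]$, for some rational $b_1,b_2\in B$;
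\item the function $b\mapsto p(x_0,b)\cdot Y(x_0)$ is not identically zero.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:twist}
Every neighbourhood of a non-integrable regular point contains a rational point with a twisted family.
\end{lemma}

\begin{proof}
The last condition in the definition is open in $x_0$, $b_1$ and $b_2$. So we may ignore rationality.

Suppose that the point $x_0$ has type (N). If the Hessian of $\mathcal H(x_0,\cdot)$ vanished on a dense set, then its gradient would be constant on each open cell of a suitable finite decomposition. The set $F(x_0)$ would be the convex hull of these finitely many gradients, which is excluded. Hence there is a box $B$ on which the Hessian is nonzero and such that $\mathcal H$ is Nash near $\{x_0\}\times\cl B$. Put
\[
f(x,b)=\nabla_p\mathcal H(x,b),\qquad p(x,b)=b.
\]
Then $f_b(x)$ is the unique maximizer of $b\cdot v$ on $F(x)$. Choose $b_1,b_2$ with $f_{b_1}(x_0)\ne f_{b_2}(x_0)$. By uniqueness, $Y=f_{b_1}-f_{b_2}$ satisfies $b_1\cdot Y(x_0)>0$.

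Suppose that the point has type (P). Then some $D_\Phi$ fails to be involutive at a point $x_0$ arbitrarily close to it. Take $\Phi$ to be the whole polytope if its distribution fails at $x_0$, and a facet otherwise. Choose vertices that form an affine basis of $\Phi$. Let $f_b$ be their convex combination with coordinates $b$, where $b$ ranges over a box inside the open simplex.

The fields $\partial_t+f_b$ span $D_\Phi$. So the bracket of two of them, which equals $Y=[f_{b_1},f_{b_2}]$, lies outside $D_\Phi$ at $x_0$. Thus $Y(x_0)$ is not parallel to $\Phi$. If $\Phi$ is the whole polytope, let $p$ be the component of $Y(x)$ orthogonal to the affine hull of $F(x)$. Otherwise $Y(x_0)$ is parallel to that affine hull, and we let $p$ be the outer normal of the facet within the affine hull. In both cases $p\cdot Y\neq0$ at $x_0$.\qed
\end{proof}

We use two classical theorems of geometric control. Nagano's theorem~\cite{Nag} says that a Lie algebra of analytic vector fields has an analytic integral manifold through every point. Krener's theorem (\cite{Kre}; see also~\cite[Chapter~8]{AS}) concerns a family of vector fields whose Lie algebra spans the tangent spaces of a manifold of dimension $m$. For each point $z_0$ it provides members $X_1,\dots,X_m$ of the family such that
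\begin{equation}\label{eq:krener}
(t_1,\dots,t_m)\mapsto e^{t_mX_m}\circ\dots\circ e^{t_1X_1}(z_0)
\end{equation}
has rank $m$ at some tuple of positive times. These times can be required to be arbitrarily small.

\begin{lemma}[Ratchet]\label{lem:ratchet}
Suppose that $x_0$ is rational, that $F$ is bounded near $x_0$, and that there is a twisted family at $x_0$. Then there are analytic coordinates $(t,w,q)\in\R\times\R\times\R^{n-1}$ on a neighbourhood $V$ of $(0,x_0)$, and constants $C,\ell_0>0$ and $K\in\N$, with the properties below. The functions $w$ and $q$ vanish at $(0,x_0)$ and have algebraic Taylor coefficients there. Write $\gamma_u(t)$ for the point $x$ with $w(t,x)=u$ and $q(t,x)=0$.
\begin{enumerate}
\item[(i)] Each $\gamma_u$ is a trajectory of $F$.
\item[(ii)] Let $0\le\kappa\le1$. Let $\xi$ be absolutely continuous on $[t_0,t_1]$, with graph in $V$. If $\dist(\dot\xi,F(\xi))\le\kappa$ almost everywhere and $|q(t,\xi(t))|\le\kappa$ throughout, then
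\[
w(t_1,\xi(t_1))-w(t_0,\xi(t_0))\le C\kappa .
\]
\item[(iii)] If $0\le t<t+\ell\le\ell_0$ and $|u|,|u'|\le\ell^K$, then some trajectory of $F$ on $[t,t+\ell]$, with graph in $V$, leads from $\gamma_u(t)$ to $\gamma_{u'}(t+\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_b=\partial_t+f_b$. Let $L$ be a local integral manifold through $(0,x_0)$ of the Lie algebra generated by the $X_b$. The field $Y$ belongs to this algebra, so it is tangent to $L$. Since $dt(X_b)=1$, there are coordinates $(t,y)$ on $L$ in which $X_b$ gives an analytic control system $\dot y=g(t,y,b)$.

\smallskip\noindent\emph{A reference control.}
We claim that some polynomial control $b(t)$ produces a trajectory from $(0,x_0)$ along which the linearization of this system is controllable. Krener's theorem on $L$ gives a piecewise constant control on a short interval $[0,T_0]$ at which the map~\eqref{eq:krener} has full rank. Approximate this control almost everywhere by polynomials with values in a fixed compact subset of $B$.

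Suppose that none of these polynomials has a controllable linearization. Each of them then has an adjoint solution $\lambda(t)\in T^*L$ that is not a multiple of $dt$ and satisfies $\langle\lambda,\partial_bX_b\rangle=0$ along the trajectory. The adjoint equation gives
\[
\frac{d}{dt}\langle\lambda,X_{b(t)}\rangle=\langle\lambda,\partial_bX_b\rangle\,\dot b=0.
\]
The covector $dt$ is also an adjoint solution. After subtracting a multiple of it, we have $\langle\lambda,X_{b(t)}\rangle\equiv0$ and $\lambda\ne0$. Normalize $\lambda(0)$ and pass to a convergent subsequence. The limit is a nonzero adjoint solution for the piecewise constant control, and it annihilates the active vector field on every arc. Its final value therefore annihilates all partial derivatives of~\eqref{eq:krener}. This contradicts the rank condition and proves the claim.

Controllability persists under small uniform changes of the control. We may therefore assume that $b(t)$ has rational coefficients and that $p(x_0,b(0))\cdot Y(x_0)\ne0$. Replacing $Y$ by $-Y$ if necessary, we make this number positive.

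\smallskip\noindent\emph{The coordinates.}
Let $X=\partial_t+f(x,b(t))$. Let $E$ be a rational matrix whose columns complete $Y(x_0)$ to a basis. Define the coordinates as the inverse of
\[
(t,w,q)\mapsto e^{tX}\bigl(0,\,e^{wY}(x_0+Eq)\bigr).
\]
Their Taylor coefficients arise from those of $f$, $b$ and $Y$ by field operations, so they are algebraic. The curves $t\mapsto(t,\gamma_u(t))$ are integral curves of $X$, which proves (i). They lie in $L$, because $X$ and $Y$ are tangent to $L$.

\smallskip\noindent\emph{Proof of (ii).}
Consider the form
\[
\omega=p(x,b(t))\cdot\bigl(dx-f(x,b(t))\,dt\bigr).
\]
It annihilates $X$, so $\omega=\alpha\,dw+\beta\cdot dq$ with $\alpha$ and $\beta$ analytic. At the origin $\alpha=p\cdot Y>0$, and we shrink $V$ so that $\alpha$ is bounded away from zero. The supporting property of $p$ gives $\omega(1,\dot\xi)\le O(\kappa)$. Along $\xi$ we thus have
\[
\dot w\le-(\beta/\alpha)\cdot\dot q+O(\kappa).
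\]
Since $F$ is bounded, $\beta/\alpha$ has a uniform Lipschitz constant along all such curves. Integration by parts and the bound $|q|\le\kappa$ now give (ii).

\smallskip\noindent\emph{Proof of (iii).}
Along the reference trajectory $\gamma_0$, let $R(t,s)$ be the transition matrix of the linearization of $\dot y=g$, and let $P(s)=\partial_bg$. The controllability Gramian is
\[
G(t,\ell)=\int_t^{t+\ell}R(t+\ell,s)P(s)P(s)^{\top}R(t+\ell,s)^{\top}\,ds .
\]
By analyticity, an adjoint solution that annihilates $P$ on a subinterval annihilates it on all of $[0,T_0]$. So $G(t,\ell)$ is invertible whenever $\ell>0$. Its determinant is analytic on the compact triangle $0\le t\le t+\ell\le T_0$. The {\L}ojasiewicz inequality then gives $\|G(t,\ell)^{-1}\|=O(\ell^{-J})$ for some $J\in\N$.

Start at time $t$ with deviation $y_0$ from the reference trajectory, and add $P(s)^{\top}R(t+\ell,s)^{\top}\eta$ to the control. For small $y_0$ and $\eta$, the deviation at time $t+\ell$ is
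\[
R(t+\ell,t)y_0+G(t,\ell)\eta+\theta(y_0,\eta),
\]
where $\theta$ is continuous and $\theta=O(|y_0|^2+|\eta|^2)$, uniformly in $t$ and $\ell$. Put $K=2J+2$. The deviations $y_0$ of $\gamma_u(t)$ and $y_1$ of $\gamma_{u'}(t+\ell)$ are $O(\ell^K)$. On the ball $|\eta|\le\ell^{J+1}$, the map
\[
\eta\mapsto G(t,\ell)^{-1}\bigl(y_1-R(t+\ell,t)y_0-\theta(y_0,\eta)\bigr)
\]
has values of size $O(\ell^{J+2})$. For small $\ell_0$ it maps the ball to itself, and Brouwer's theorem gives a fixed point. The corresponding control takes values in $B$, and its trajectory stays in $V$ and has the required endpoints.\qed
\end{proof}

\subsection{Encoding Counter Machines}

A \emph{rule} is a pair $(Q,e)$, where $e\in\Z^4$ and $Q$ is a product of four closed intervals with integer or infinite endpoints. Fix a finite set of rules that contains $(\R^4,0)$ and is closed under the reversal $(Q,e)\mapsto(Q+e,-e)$. It defines an undirected graph on $\Z^4$, in which $c$ is adjacent to $c+e$ whenever $c\in Q$. Let $\Gamma$ be the connected component of $0$.

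We build an $F^{17}$-automaton that walks on this graph. Fix a ratchet at $x_0$, and an integer $\Lambda$ that bounds the velocities of $F$ on $V$. Put $a=3K+2$, and let $\hat w$ and $\hat q$ be the Taylor polynomials of $w$ and $q$ of degree $3a$ at $(0,x_0)$. The constant $r$ sets the scale of the computation, and $r^a$ is the unit in which numbers are stored.

One copy of $F$ is the \emph{switch}, and $z$ denotes $\hat w(\tau,x)$ for this copy. The other sixteen form two \emph{banks} of four pairs each. A pair $(x^+,x^-)$ has the \emph{value} $\hat w(\tau,x^+)$. It is \emph{locked} if
\[
|\hat q(\tau,x^+)|\le r^{3a},\qquad
|\hat q(\tau,x^-)|\le r^{3a},\qquad
|\hat w(\tau,x^+)+\hat w(\tau,x^-)|\le r^{3a}.
\]
Let $s,s'\in\R^4$ be the vectors of values in the two banks. Let $\lock_j$ say that all pairs in bank $j$ are locked, and put
\[
\step:=\bigvee_{(Q,e)}\Bigl(|s'-s-r^ae|\le r^{3a}\ \wedge\ \dist(s,r^aQ)\le r^{3a}\Bigr).
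\]
All these conditions are written coordinatewise as non-strict polynomial inequalities. The distance condition contributes one inequality for each finite endpoint of $Q$.

\begin{definition}[The Automaton $H$]\label{def:H}
Let $\rho_0>0$ be a sufficiently small rational number. The formula $\init$ says that $\tau=0$, $0\le r\le\rho_0$, and every copy is at $x_0$. The invariant is
\begin{align*}
&0\le\tau\le r\le\rho_0\ \wedge\ \bigwedge_{i=1}^{17}|x_i-x_0|\le\Lambda r\\
&\wedge\ \Bigl((z\ge r^a\wedge\lock_1)\ \vee\ (z\le-r^a\wedge\lock_2)\ \vee\ (\lock_1\wedge\lock_2\wedge\step)\Bigr).
\end{align*}
\end{definition}

This invariant is compact and semialgebraic. In the next two lemmas, $0<\rho\le\rho_0$ and $\varepsilon=\rho^a$. Implied constants depend only on the ratchet and the rules. At distance $O(\rho)$ from $(0,x_0)$ the Taylor errors are $O(\rho^{3a+1})$. So, for small $\rho_0$,
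\begin{equation}\label{eq:taylor}
|\hat w-w|\le\varepsilon^3/2,\qquad|\hat q-q|\le\varepsilon^3/2 .
\end{equation}

\begin{lemma}[Completeness]\label{lem:complete}
If $c\in\Gamma$ has graph distance at most $1/\rho$ from $0$, then $H$ reaches a state with $r=\rho$, $|z|\le\varepsilon^3$ and $|s-\varepsilon c|\le\varepsilon^3$.
\end{lemma}

\begin{proof}
Say that the system is \emph{in position} $(c,c',u)$ if the $i$th pair of bank 1 follows $(\gamma_{\varepsilon c_i},\gamma_{-\varepsilon c_i})$, the $i$th pair of bank 2 follows $(\gamma_{\varepsilon c'_i},\gamma_{-\varepsilon c'_i})$, and the switch follows $\gamma_u$. By~\eqref{eq:taylor}, a bank that follows such curves is locked. If both banks do, and $c,c'$ are equal or adjacent, then $\step$ holds.

Start with $r=\rho$ in position $(0,0,0)$. Traverse an edge from $c$ to $c'$ in five moves:
\begin{align*}
(c,c,0)&\to(c,c,2\varepsilon)\to(c,c',2\varepsilon)\to(c,c',-2\varepsilon)\\
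&\to(c',c',-2\varepsilon)\to(c',c',0).
\end{align*}
Give each move the duration $\ell=\rho^3$. Along a path with at most $1/\rho$ edges, every index $u$ of a curve $\gamma_u$ is $O(\varepsilon/\rho)=O(\rho^{3K+1})$. So $|u|\le\ell^K$. The total time is at most $5\rho^2\le\min(\rho,\ell_0)$. Lemma~\ref{lem:ratchet}(iii) therefore supplies trajectories for the copies that change curves. The other copies stay on their curves, by (i).

The third disjunct of the invariant holds during the first, third and fifth moves. The first disjunct holds during the second move, and the second disjunct holds during the fourth. The speed bound keeps every copy within $\Lambda\rho$ of $x_0$. The estimates at the endpoint follow from~\eqref{eq:taylor}.\qed
\end{proof}

\begin{lemma}[Robust Soundness]\label{lem:sound}
Let $0\le\delta\le\varepsilon^4$. If $H^\delta$ reaches a state with $|r-\rho|\le\delta$ and $|z|\le\varepsilon/4$, then in that state $|s-\varepsilon c|=O(\varepsilon^2)$ for some $c\in\Gamma$.
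\end{lemma}

\begin{proof}
Consider a trajectory on $[0,T]$ that ends in the given state. Throughout it, $r=\rho+O(\delta)$ and $\tau=t+O(\delta)$. So $T\le2\rho$, and all copies stay within $O(\rho)$ of $x_0$. The weakened locking and step conditions hold with unit $\varepsilon$ and tolerance $O(\varepsilon^3)$.

Suppose that a pair satisfies the weakened locking condition throughout an interval. By~\eqref{eq:taylor}, both copies have $|q|=O(\varepsilon^3)$. By Lemma~\ref{lem:ratchet}(ii), neither of their $w$-coordinates increases by more than $O(\varepsilon^3)$. The sum of these two coordinates stays within $O(\varepsilon^3)$ of zero, so neither decreases by more than $O(\varepsilon^3)$ either. Thus the value of the pair changes by $O(\varepsilon^3)$ over the interval.

The function $z(t)$ has a Lipschitz constant $\Lambda'=O(1)$. The closed set $Z=\{t:|z(t)|\le\varepsilon/4\}$ contains $0$ and $T$. Put $t_0=0$. While $t_j<T$, put
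\[
t_j^*=\min\{T,\ t_j+\varepsilon/(4\Lambda')\},\qquad t_{j+1}=\min\bigl(Z\cap[t_j^*,T]\bigr).
\]
This divides $[0,T]$ into $O(1/\varepsilon)$ intervals. We have $|z|\le\varepsilon/2$ on $[t_j,t_j^*]$, and $z$ has constant sign on $[t_j^*,t_{j+1})$. So either $z\ge-\varepsilon/2$ on all of $[t_j,t_{j+1}]$, or $z\le\varepsilon/2$ on all of it. In the first case the second disjunct of the weakened invariant is impossible, and bank 1 is locked throughout. In the second case bank 2 is locked throughout. At each time $t_j$ only the third disjunct is possible, so the weakened $\step$ holds there.

We show by induction that $s(t_j)$ and $s'(t_j)$ are both within $C_1(j+1)\varepsilon^3$ of $\varepsilon\Gamma$, for a constant $C_1$. At time $0$ they are $O(\delta)$. On the next interval, the locked bank stays near the same point of $\varepsilon\Gamma$, with additional error $O(\varepsilon^3)$. Some rule $(Q,e)$ witnesses $\step$ at $t_{j+1}$. Hence $s$ and $s'$ are near $\varepsilon c$ and $\varepsilon(c+e)$, again with additional error $O(\varepsilon^3)$, where $c\in\Z^4$ and one of $c,c+e$ lies in $\Gamma$. The accumulated error is $O(\varepsilon^2)$, so $\dist(c,Q)=O(\varepsilon)<1$. Since the finite endpoints of $Q$ are integers, $c\in Q$. Thus $c$ and $c+e$ are adjacent, and both lie in $\Gamma$. At the last division point this proves the lemma.\qed
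\end{proof}

\subsection{Undefinability, Undecidability and Complexity}

\begin{theorem}[Non-Integrable Flows]\label{thm:wild}
Let $F$ be a flow, let $W$ be a neighbourhood of a non-integrable regular point, and let $T>0$. There is an $F^{17}$-automaton $H$, confined to $(W,T)$ and with compact semialgebraic $\init$ and $\inv$, such that:
\begin{enumerate}
\item[(a)] $\N$ is definable in $(\R,+,\cdot,\reach(H))$;
\item[(b)] it is undecidable whether $\reach(H)$ meets a given semialgebraic set;
\item[(c)] $\delta$-complete analysis of $H$ is $\pspace$-hard, the input being a quantifier-free polynomial formula $\unsafe$ and a rational $\delta$ in binary.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:twist} and~\ref{lem:ratchet} give a ratchet at a rational point in the interior of $W$. For small $\rho_0$, the automaton of Definition~\ref{def:H} is confined to $(W,T)$. It remains to choose the rules.

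Take a deterministic machine with three counters. Write its configurations as points of $\N^4$, with the control state first. Its only accepting configuration is $0$, which has no successor. By the standard simulations~\cite{Min,FMR}, we can arrange the following for $m\in\N$.
\begin{itemize}
\item From $(1,m,0,0)$ the machine always accepts.
\item From $(2,m,0,0)$ it accepts exactly when $m$ belongs to the halting set.
\item From $(3,m,0,0)$ it accepts exactly when the binary expansion of $m$ belongs to a fixed $\pspace$-complete language. In that case it takes at most $2^{\pi(m)}$ steps, where $\pi(m)$ is a fixed polynomial in the bit length of $m$.
\end{itemize}
For the last item, two counters hold the two halves of a tape, and the third is used for multiplication and division.

Each branch of an instruction is a rule. Add the reversed rules and $(\R^4,0)$. Because the machine is deterministic, the set of configurations leading to $0$ is closed under both successors and predecessors. This set is therefore $\Gamma$.

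(a) By Lemmas~\ref{lem:complete} and~\ref{lem:sound} with $\delta=0$, a point $u\in\R^4$ belongs to the closed set $\Gamma$ if and only if, for every $\eta>0$, some state in $\reach(H)$ satisfies
\[
0<r<\eta,\qquad|z|\le r^a/4,\qquad|s-r^au|\le\eta r^a .
\]
So $\Gamma$ is definable, and $\N=\{m:(1,m,0,0)\in\Gamma\}$.

(b) Put $c=(2,m,0,0)$. By the same lemmas, $c\in\Gamma$ if and only if $H$ reaches the set given by $r>0$, $|z|\le r^a/4$ and $|s-r^ac|\le r^a/4$.

(c) Put $c=(3,m,0,0)$, $\rho=\min(\rho_0,2^{-\pi(m)})$, $\varepsilon=\rho^a$ and $\delta=\varepsilon^4$. Let
\[
\unsafe:=\ r=\rho\ \wedge\ |z|\le\varepsilon/8\ \wedge\ |s-\varepsilon c|\le\varepsilon/8 .
\]
These data can be computed in polynomial time. If the machine accepts from $c$, then $H$ reaches $\unsafe$ by Lemma~\ref{lem:complete}, and the answer must be \textsf{$\delta$-unsafe}. Conversely, suppose that $H^\delta$ reaches $\unsafe^\delta$. Lemma~\ref{lem:sound} gives a point of $\Gamma$ at distance less than $1$ from $c$, so $c\in\Gamma$. If the machine does not accept, the answer must therefore be \textsf{safe}.\qed
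\end{proof}

\begin{corollary}[The Conjecture of Gao, Kong, Chen and Clarke]\label{cor:conj}
There is an automaton with one mode, no jumps, a compact semialgebraic invariant and a quantifier-free polynomial flow predicate, whose time-bounded reachable set is not definable in any expansion of the real field that does not define $\N$. Its $\delta$-complete analysis is $\pspace$-hard.
\end{corollary}

\begin{proof}
Let $F(x)$ be the Euclidean unit disc in $\R^2$. Every point is regular of type (N). Without an invariant, one copy can move from $x$ to $y$ in time $t\ge0$ exactly when $(y_1-x_1)^2+(y_2-x_2)^2\le t^2$. Apply Theorem~\ref{thm:wild}.\qed
\end{proof}

\section{First-Order Encoding for Integrable Flows}\label{sec:tame}

We now show that the hypothesis of Theorem~\ref{thm:wild} is necessary at regular points. The appendix proves the following auxiliary fact.

\begin{lemma}\label{lem:pieces}
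Let $S\subseteq\R^m\times\R^n$ be definable in an o-minimal expansion of the real field. Then $S$ has a finite definable partition with the following property. Any two points in the same piece and the same fibre $S_\lambda\subseteq\R^n$ are joined in $S_\lambda$ by a definable continuous path along which each coordinate is weakly monotone.
\end{lemma}

\begin{theorem}[Integrable Flows]\label{thm:tame}
Let $x_0$ be an integrable point of a flow $F$. There are a neighbourhood $W$ of $x_0$ and a time $T>0$ such that the following holds for every $k$ and every o-minimal expansion $\mathcal R$ of $\Ran$. If an $F^k$-automaton $H$ is confined to $(W,T)$, and $\init$ and $\inv$ are definable in $\mathcal R$, then $\reach(H)$ is definable in $\mathcal R$.

If $F$ is a constant polytope on $\R^n$, no confinement is needed, and $\mathcal R$ can be any o-minimal expansion of the real field.
\end{theorem}

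\begin{proof}
Apply the analytic Frobenius theorem near $(0,x_0)$. Take a complete set of first integrals of the distribution $D$ of the whole polytope, each with both signs. For each facet $\Phi$, add a first integral of $D_\Phi$ whose differential does not vanish on $D$. Choose its sign so that it increases along the vertices outside $\Phi$. We obtain analytic functions $h_j(t,x)$ with
\begin{equation}\label{eq:integrals}
F(x)=\{v:\partial_th_j(t,x)+\nabla_xh_j(t,x)\cdot v\ge0\text{ for all }j\}.
\end{equation}
Restrict them to a small compact box $[0,T]\times W$, on which they are definable in $\Ran$. For a constant polytope they can be taken linear, and no restriction is needed.

The set $F(x_0)$ contains no ray. By compactness of the unit sphere, there is $c>0$ such that every $v$ satisfies $\nabla_xh_j(0,x_0)\cdot v\le-c|v|$ for some $j$. If the box is small, it follows that
\begin{equation}\label{eq:lip}
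t\le t'\ \text{ and }\ h_j(t,x)\le h_j(t',x')\text{ for all }j
\quad\Longrightarrow\quad|x'-x|=O(t'-t).
\end{equation}

Let $S$ be the set defined by $\inv$. Let $h$ be the vector of the functions $\tau$, $r$, $-r$ and all $h_j(\tau,x_i)$. For states $y,y'$, write $y\preceq y'$ if $h(y)\le h(y')$ coordinatewise. Call a continuous path in $S$ \emph{directed} if it is nondecreasing for $\preceq$. Trajectories are directed by~\eqref{eq:integrals}. Conversely, \eqref{eq:lip} shows that a directed path traces a Lipschitz graph over $\tau$, and~\eqref{eq:integrals} shows that this graph is a trajectory. Its duration is the change in $\tau$. It therefore suffices to define connectivity by directed paths.

Apply Lemma~\ref{lem:pieces} to the graph of $h$ over $S$. This gives a partition $S_1,\dots,S_M$ of $S$ such that any $y\preceq y'$ in one piece are joined by a directed path. For $y,y'\in S$, define
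\begin{align*}
\hop(y,y'):=\bigvee_{l=1}^M\exists v\in S_l\ \Bigl(&y\in\cl\{u\in S_l:y\preceq u\preceq v\}\\[-2mm]
&\wedge\ y'\in\cl\{u\in S_l:v\preceq u\preceq y'\}\Bigr).
\end{align*}
This relation is definable and reflexive. We claim that its $M$-fold composition is connectivity by directed paths.

Suppose that $\hop(y,y')$ holds. Curve selection gives a definable curve, possibly constant, that starts at $y$ and afterwards lies in $\{u\in S_l:y\preceq u\preceq v\}$. Each coordinate of $h$ is monotone on an initial segment of this curve and is at least its value at $y$. So this segment is directed. Its endpoint is joined to $v$ by the choice of the partition. The same argument in reverse joins $v$ to $y'$.

Conversely, let $\zeta:[0,1]\to S$ be directed, and put $t_0=0$. If $t_j<1$, choose a piece that $\zeta$ visits at times arbitrarily close to $t_j$ from the right. Let $t_{j+1}$ be the supremum of the times at which $\zeta$ visits this piece. Any visit after $t_j$ supplies a witness $v$ for $\hop(\zeta(t_j),\zeta(t_{j+1}))$. No piece is chosen twice, so the process reaches $1$ in at most $M$ steps.\qed
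\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Speed Limits.}
Let $F(x)=U$ be constant. Every point is regular, and the points are integrable exactly when $U$ is a polytope. Thus the reachable sets of all $F^k$-automata with semialgebraic data are semialgebraic if and only if $U$ is a polytope. For every other compact convex semialgebraic $U$, one such set already defines $\N$.

\paragraph{Perturbed ODEs.}
Let $F(x)=f(x)+[-\eta,\eta]^n$, where $f$ is polynomial with rational coefficients and $\eta>0$ is rational. The facet distributions are the kernels of the forms $\omega=dx_i-(f_i\pm\eta)\,dt$, and
\[
\omega\wedge d\omega=-\,dx_i\wedge df_i\wedge dt .
\]
So the flow is integrable exactly when each $f_i$ depends on $x_i$ alone. Any coupling between the variables makes Theorem~\ref{thm:wild} apply, however small $\eta$ is. For $\dot x=Ax+u$ with $|u|\le\eta$, it applies exactly when $A$ is not diagonal.

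\paragraph{Bounded Acceleration.}
For $\dot x_1=x_2$ and $\dot x_2\in[-1,1]$, the vertex fields are $\partial_t+x_2\partial_1\pm\partial_2$. Their bracket is a nonzero multiple of $\partial_1$, which lies outside their span. No point is integrable.

\paragraph{Deterministic Flows.}
If $F$ is single-valued, the only distribution has rank one and is involutive. Every regular point is integrable, in agreement with the usual encoding by a quantifier over time.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:wild} limits approximate encodings as well as exact ones. For bounded $\Sigma_j$-sentences with polynomial-time computable terms, the $\delta$-decision problem lies in $\Sigma_j^P$~\cite{GAC}. A polynomial-time reduction of the problem in Corollary~\ref{cor:conj} to such sentences, for any fixed $j$, would give $\pspace=\Sigma_j^P$.

The classification has limits. It is local and concerns regular points, so it does not cover effects of switching between regions in which $F$ is separately integrable. The integrable case gives definability, which in $\Ran$ does not by itself give a decision procedure. The unsafe sets in Theorem~\ref{thm:wild}(b) use the strict inequality $r>0$. Finally, the theorem concerns products, and we have not tried to minimize the number 17. It leaves open whether the reachable sets of a single point with a Euclidean speed limit are definable in some o-minimal structure.

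\section{Conclusion}\label{sec:conclusion}

Near a regular point of a semialgebraic flow, a Frobenius condition determines whether the trajectory quantifier can be eliminated, in an o-minimal language, for all products and invariants. When the condition fails, a fixed product with a fixed polynomial invariant simulates arbitrary computations in bounded time and without jumps. Its exact reachability problem is undecidable, and its $\delta$-complete analysis is $\pspace$-hard.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:pieces}.}
Write $a\leadsto b$ if $a$ and $b$ are joined in their fibre $S_\lambda$ by a definable path with monotone coordinates. We use induction on $d+n$, where $d$ is the largest dimension of a fibre. The required property is preserved by refining partitions and by taking disjoint unions. By cell decomposition, with the parameters placed first, we may assume that $S$ is a cell whose nonempty fibres have dimension $d$. The case $d=0$ is trivial. For $d=1$ the fibres are graphs over intervals, and the monotonicity theorem with parameters gives the partition. Let $d\ge2$.

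For $\sigma\in\{\pm1\}^n$, write $x\le_\sigma y$ if $\sigma_j(y_j-x_j)\ge0$ for all $j$. Call $x\in S_\lambda$ \emph{$(\sigma,i)$-mobile} if it is a limit of points $y\in S_\lambda\setminus\{x\}$ with $x\le_\sigma y$ and $y_i=x_i$.

For each $i$, apply the induction hypothesis with $x_i$ as an additional parameter. Decompose $S$ into cells that refine these $n$ partitions and on which every mobility property is constant. Cells whose fibres have dimension less than $d$ are handled by induction. Let $E$ be any other cell. Then $E_\lambda$ is open in $S_\lambda$, and
\begin{equation}\label{eq:share}
a\leadsto b\quad\text{whenever }a,b\in E_\lambda\text{ agree in some coordinate.}
\end{equation}
It suffices to find, for each $\sigma$, a partition of $E$ that handles the pairs with $\sigma_j(b_j-a_j)>0$ for all $j$. A common refinement then handles all pairs. After reflecting coordinates we may assume $\sigma=(1,\dots,1)$, and we write $a<b$ for such a pair.

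\smallskip\noindent\emph{Case 1: the points of $E$ are not $(\sigma,i)$-mobile for any $i$.}
We claim that $E_\lambda$ contains no nondecreasing path whose last coordinate increases strictly. Suppose that $x$ is an inner point of such a path, and put $\mu(y)=\min_j(y_j-x_j)$. On the path, $\mu$ is negative before $x$ and nonnegative after $x$. Since $d\ge2$, the point $x$ has arbitrarily small connected punctured neighbourhoods in $E_\lambda$. Each of them contains a zero of $\mu$. So $x$ is $(\sigma,i)$-mobile for some $i$, a contradiction.

In particular, $E_\lambda$ contains no segment parallel to the last axis. The cell $E$ is therefore the graph of a continuous function over its projection along that axis. Partition the projection by induction, and lift the pieces to $E$. Points $a<b$ in one lifted piece and one fibre would be joined in $E_\lambda$ by a definable path that is nondecreasing in the first $n-1$ coordinates. Since $a_n<b_n$, the last coordinate would increase strictly on a subinterval. This contradicts the claim, so no piece contains such a pair.

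\smallskip\noindent\emph{Case 2: the points of $E$ are $(\sigma,i)$-mobile for some $i$.}
For $\eta>0$ put
\[
A_{\lambda,\eta}=\{x\in E_\lambda:|x|\le1/\eta,\ \dist(x,\cl E_\lambda\setminus E_\lambda)\ge\eta\}.
\]
These sets are compact. Since cells are locally closed, they exhaust $E_\lambda$ as $\eta\to0$. Let $B_{\lambda,\eta}$ be the boundary of $A_{\lambda,\eta}$ relative to $E_\lambda$. It has dimension less than $d$, so the induction hypothesis partitions the family $B$ into pieces $B^1,\dots,B^M$. Partition $E$ according to the set of indices $l$ for which
\begin{equation}\label{eq:above}
\exists y\in B^l_{\lambda,\eta}.\ y\ge x
\end{equation}
holds for all sufficiently small $\eta$. This is a finite definable partition.

Let $a<b$ lie in one piece and one fibre. By o-minimality, we can fix $\eta$ so small that $a\in A_{\lambda,\eta}$ and that, for each $l$, the formula~\eqref{eq:above} has the same truth value at $a$ and at $b$. Let $y$ maximize the sum of the coordinates on the nonempty compact set
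\[
\{x\in A_{\lambda,\eta}:a\le x\le b,\ x_i=a_i\}.
\]
By~\eqref{eq:share}, $a\leadsto y$. If $y$ agrees with $b$ in some coordinate, then also $y\leadsto b$. Both paths are nondecreasing, so $a\leadsto b$.

Otherwise $y<b$. If $y$ were interior to $A_{\lambda,\eta}$ in $E_\lambda$, mobility would contradict its maximality. So $y\in B^l_{\lambda,\eta}$ for some $l$. Then~\eqref{eq:above} holds at $a$, and hence at $b$. This gives $y^+\in B^l_{\lambda,\eta}$ with $y^+\ge b$. By the choice of $B^l$, a definable nondecreasing path in $B_{\lambda,\eta}\subseteq E_\lambda$ joins $y$ to $y^+$.

Along this path, $\max_j(x_j-b_j)$ passes from a negative value to a nonnegative one. So it vanishes at some point $b'$. We have $b'\le b$, with equality in some coordinate, and $b'\leadsto b$ by~\eqref{eq:share}. The three nondecreasing paths from $a$ to $y$, from $y$ to $b'$, and from $b'$ to $b$ together show that $a\leadsto b$.\qed

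\end{document}
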